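# Shrinkage Without Selection: A Weighted LASSO Is Minimax for Matroid and Totally Unimodular Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CLASH algorithm of Kyrillidis and Cevher adds a combinatorial selection step to the LASSO, so that the estimate obeys a matroid or totally unimodular (TU) support constraint. We ask how much of the gain could be obtained by merely reweighting the $\ell_1$-norm. To first order and in the worst case, all of it can. For every such model $\mathcal C$, one choice of weights gives robust recovery from $O(\log|\mathcal C|)$ measurements, which is optimal over all matrices and decoders. In the sparse limit, the same weights attain the minimax squared error $(2+o(1))\sigma^2\log|\mathcal C|$. For a general model, we show that coordinatewise shrinkage is asymptotically minimax exactly when a maximum-entropy program predicts $\log|\mathcal C|$. Our main combinatorial theorem proves this prediction for all TU models, with a sharp second-order term.

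## I. Introduction

The LASSO [1] estimates a sparse vector $x^*\in\mathbb R^n$ from $y=\Phi x^*+\varepsilon$, where $\Phi\in\mathbb R^{m\times n}$. Its weighted form is
$$
\widehat x\in\arg\min_x\big\{\|y-\Phi x\|_2^2+2\lambda\|x\|_w\big\},\qquad \|x\|_w=\sum_i w_i|x_i|. \tag{1}
$$
Weights can express that one index is less likely than another. They cannot express that two indices exclude each other.

Model-based compressive sensing [2] enforces such relations by projecting onto a family $\mathcal C$ of allowed supports. Kyrillidis and Cevher [3] combine these projections with $\ell_1$-shrinkage in CLASH. They identify two broad classes with exact polynomial-time projections, matroids and TU systems, and argue that structured sparsity calls for explicit combinatorial selection.

We ask whether these two classes need selection at all. We show that it improves neither the order of the number of measurements nor the leading constant of the minimax error. The proof rests on a counting theorem. Every model lies inside a single knapsack constraint, whose costs come from a maximum-entropy program and whose natural regularizer is a weighted $\ell_1$-norm. For a TU model, passing to this knapsack changes $\log|\mathcal C|$ only at lower order.

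The constant $2$ is known for unstructured sparsity, both in denoising [4] and for Gaussian designs [5]. Weighted $\ell_1$-recovery has been analyzed for given inclusion probabilities on blocks [6], [7] and for a given weighted sparsity budget [8]. El Halabi and Cevher [9] compute convex envelopes of TU penalties. To our knowledge, no convex estimator was known to be statistically optimal over all matroid or all TU models.

Counting by maximum entropy is developed in [10]. Anari, Oveis Gharan and Vinzant [11] prove that it is accurate for matroids and intersections of two matroids, and ask for further such families. We use their theorem for matroids and supply the TU family. Leake and Mohammadi Yekta [12] recently gave estimates for the number of nonnegative integer solutions of general TU systems of equations. In that generality, the entropy can exceed the logarithm of the count by an unbounded factor (Section VI). Our estimate uses closure under subsets, and its error has no separate dependence on the number of variables or constraints.

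Section II fixes the notation. Section III defines the weights and states the counting theorem, and Section IV states the recovery guarantees. Section V derives the counting theorem from two lemmas. Sections VI and VII give examples and conclusions. The remaining proofs are in the Appendix.

## II. Preliminaries

**Notation:** Let $\mathcal N=\{1,\dots,n\}$. For $S\subseteq\mathcal N$, we write $\mathbf 1_S$ for its indicator, $x_S$ for the restriction of $x$ to $S$, and $c(S)=\sum_{i\in S}c_i$. Logarithms are natural. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

**Combinatorial sparsity models:** As in [3], a combinatorial sparsity model (CSM) is a family $\mathcal C\subseteq2^{\mathcal N}$ that is *downward compatible*, meaning closed under taking subsets. We delete unused indices, so that $\mathcal C$ contains all singletons. Put
$$
k=\max_{S\in\mathcal C}|S|,\qquad \Lambda=\log|\mathcal C|,\qquad P=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal C\}.
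$$
A *model signal* is a vector whose support belongs to $\mathcal C$.

**Definition 1 (Matroid and TU models).** A CSM is a *matroid model* if it consists of the common independent sets of one or two matroids. It is a *TU model* if it equals $\{S:A\mathbf 1_S\le b\}$, where $b$ is integral and all minors of $A$ lie in $\{0,\pm1\}$.

**Properties of TU matrices:** We use two classical theorems [13, Ch. 19].

- *Hoffman–Kruskal.* If $A$ is TU, a polytope defined by integral bounds on $z$ and $Az$ has integral vertices. The same holds for $A^T$.
- *Ghouila-Houri.* Every set $D$ of columns of a TU matrix has signs $\chi\in\{\pm1\}^D$ with $\|A_D\chi\|_\infty\le1$.

For a TU model, the first theorem gives $P=\{z\in[0,1]^n:Az\le b\}$. This polytope is full-dimensional and closed downward in the orthant. Hence every facet inequality other than $z_i\ge0$ has nonnegative coefficients. Appending the identity to $A$ and discarding redundant rows, we may assume
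$$
P=\{z\ge0:Az\le b\},\qquad A\in\{0,1\}^{r\times n}\text{ is TU},\qquad b\ge\mathbf 1. \tag{2}
$$

## III. Entropy and counting for CSMs

**Definition 2 (Entropy weights).** Let
$$
H=\max_{q\in P}\sum_iq_i\log\frac e{q_i}, \tag{3}
$$
and let $p$ be the unique maximizer. Define
$$
c_i=\log(1/p_i),\qquad w_i=\sqrt{2(1+c_i)},\qquad h=H/k,\qquad \Delta=H-\Lambda .
$$

All $p_i$ are positive, because $P$ contains a positive vector and $q\log(e/q)$ has infinite slope at zero. Taking $q=\mathbf 1_S$ with $|S|=k$ shows that $h\ge1$.

Linear optimization over $P$ is the projection problem of [3, Lemma 1]. Whenever that problem is exactly solvable in polynomial time, the ellipsoid method [14] approximates $p$ to any accuracy in polynomial time. This is done once, before any data are seen.

**Lemma 1 (Enclosing knapsack).** *For every CSM we have $\|p\|_1\le k$, and*
$$
c(S)\le H-\|p\|_1\quad(S\in\mathcal C),\qquad\qquad \sum_{U\subseteq\mathcal N}e^{-c(U)}\le e^{\|p\|_1}. \tag{4}
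$$
*Consequently $\Delta\ge0$. For $S\in\mathcal C$ and standard normal variables $g_i$,*
$$
\|w_S\|_2^2\le2(H+k)\le4H,\qquad\qquad \sum_i\mathbb E(|g_i|-w_i)_+^2\le k. \tag{5}
$$

The defect $\Delta$ bounds how much of $\log|\mathcal C|$ changes when the model is replaced by the knapsack in (4). For matroids it is controlled by [11].

**Proposition 1 (Matroid models).** *Every matroid model has $\Delta=O(k)$.*

This bound fails for TU models. The *refractory model* of [15], with $n=kL$, consists of the sets whose elements are pairwise at distance at least $L$. Its constraint matrix is an interval matrix, hence TU. It turns out to be asymptotically the worst case.

**Theorem 1 (Counting TU supports).**

(a) *Every TU model satisfies*
$$
0\le H-\log|\mathcal C|\le k\log h+2k\log\log(3h)+O(k).
$$

(b) *For all integers $L\ge2$ and $k\ge\log L$, the refractory model has $h=\log(eL)$ and*
$$
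H-\log|\mathcal C|\ge k\log h-O(k).
$$

**Corollary 1.** *Matroid and TU models satisfy $H=O(\Lambda)$. If $\Lambda/k\to\infty$, then $h\to\infty$ and $H=(1+o(1))\Lambda$.*

Indeed, $h\ge\Lambda/k$, and the bounds above give $\Delta/H\to0$ uniformly as $h\to\infty$. For bounded $h$, use $\Lambda\ge k\log2$.

## IV. The entropy-weighted LASSO

From now on, $w$ is as in Definition 2. We first determine when any form of selection can help, for an arbitrary CSM.

Let $\Phi=\mathbb I$ and $\varepsilon\sim N(0,\sigma^2\mathbb I)$. Let $R^*$ be the minimax value of $\mathbb E\|\widehat x-x^*\|_2^2$ over model signals. Let $R^{\rm sep}$ be the same value for estimators in which each $\widehat x_i$ depends only on $y_i$.

**Theorem 2 (When selection helps).** *Along any sequence of CSMs with $h\to\infty$,*
$$
R^{\rm sep}=(2+o(1))\sigma^2H,\qquad R^*\le2\sigma^2\Lambda+o(\sigma^2H).
$$
*The first value is attained by (1) with $\lambda=\sigma$. Moreover,*
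$$
R^*/R^{\rm sep}\to1\quad\Longleftrightarrow\quad\Lambda/H\to1.
$$

By Corollary 1, matroid and TU models satisfy this criterion in the sparse limit $\Lambda/k\to\infty$. To pass to regression, we use the following isometry condition:
$$
\big|\|\Phi v\|_2-\|v\|_2\big|\le\delta\max\big\{\|v\|_2,\ \|v\|_w/\sqrt H\big\}\qquad\text{for all }v\in\mathbb R^n. \tag{6}
$$
By (5), it implies $\|\Phi x\|_2\le(1+2\delta)\|x\|_2$ for model signals. In particular, the columns of $\Phi$ have norm at most $1+2\delta$.

**Lemma 2 (Random matrices).** *Let $\sqrt m\,\Phi$ have independent isotropic rows of sub-Gaussian norm at most $K$. If $m\ge CK^4\delta^{-2}H$, then (6) holds with probability at least $1-e^{-H}$.*

**Theorem 3 (Sharp estimation error).** *Consider a sequence of matroid or TU models with $\Lambda/k\to\infty$. Let $\varepsilon\sim N(0,\sigma^2\mathbb I)$ and fix $\zeta>0$. The suprema below are over model signals.*

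(a) *If $\Phi$ satisfies (6) with $0<\delta\to0$, then (1) with $\lambda=(1+2\delta+\sqrt\delta)\sigma$ obeys*
$$
\sup_{x^*}\Pr\big[\|\widehat x-x^*\|_2^2>(2+\zeta)\sigma^2\log|\mathcal C|\big]\to0.
$$

(b) *If $\Phi$ is any matrix with column norms at most $1+o(1)$, then every estimator obeys*
$$
\sup_{x^*}\Pr\big[\|\widehat x-x^*\|_2^2\ge(2-\zeta)\sigma^2\log|\mathcal C|\big]\to1.
$$

Part (a) applies to sub-Gaussian designs as soon as $m/\log|\mathcal C|\to\infty$. Part (b) covers CLASH and the exact solution of its nonconvex program, with an $\ell_1$-radius that is fixed in advance or chosen from the data.

The last guarantee is non-asymptotic and allows arbitrary noise.

**Theorem 4 (Optimal number of measurements).** *Let $\mathcal C$ be any matroid or TU model.*

(a) *Suppose that (6) holds with $\delta=1/10$, for which $m=O(K^4\log|\mathcal C|)$ suffices in Lemma 2. Then, for all model signals and all $\varepsilon$, every minimizer $\widehat x$ of*
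$$
\|y-\Phi x\|_2+\frac{\|x\|_w}{10\sqrt H}
$$
*satisfies $\|\widehat x-x^*\|_2\le4\|\varepsilon\|_2$.*

(b) *Let $\Phi$ be any matrix with $\|\Phi x\|_2\le2\|x\|_2$ on model signals. Suppose that some decoder achieves $\|\widehat x-x^*\|_2\le\kappa\|\varepsilon\|_2$ for all model signals and all $\varepsilon$, where $\kappa\ge1$. Then*
$$
m\ge\frac{\log|\mathcal C|}{C\log(2\kappa)}.
$$

**Remark 1 (Interpretability).** If the estimate must itself be a model signal, one final Euclidean projection onto the model achieves this. By the triangle inequality, it at most doubles $\|\widehat x-x^*\|_2$.

## V. Proof of Theorem 1

We show that a small random set of indices is likely to contain an allowed support of cost nearly $H$. Any one such support is unlikely to be present, so there must be many of them.

By duality, the absence of a costly support is certified by a cheap combination of rows of $A$. We control these certificates by their VC dimension. Constraint sampling was analyzed through VC dimension in [16], and dual certificates for random packing programs were enumerated in [17]. The point here is that the dimension is linear in the size of the certificate, with no logarithmic factor.

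**Lemma 3 (Dimension of certificates).** *Let $A$ be TU, $\theta\in\mathbb Z^n$ and $M\ge0$. The sets*
$$
\{i:(A^Tu)_i<\theta_i\},\qquad u\in\mathbb Z^r,\quad\|u\|_1\le M,
$$
*form a family of VC dimension at most $2M$.*

We apply Lemma 3 to roundings of the certificate at $J=\lceil\log_2h\rceil+2$ scales. Define
$$
\pi_i=\frac{p_i(c_i+h)}{2H}.
$$
These numbers sum to at most $(H+hk)/(2H)=1$. Assign any remaining probability to a dummy point.

**Lemma 4 (Costly supports in a sample).** *Let $\mathcal C$ be a TU model. Let $R\subseteq\mathcal N$ be the set of indices seen in $t=\lceil CHJ^2\rceil$ independent draws from $\pi$. With probability at least $1/2$, the set $R$ contains some $S\in\mathcal C$ with $c(S)\ge H-12k$.*

**Proof of (a).** Fix $S\in\mathcal C$ with $c(S)\ge H-12k$. A union bound over the draws at which its elements appear gives
$$
\Pr[S\subseteq R]\le\prod_{i\in S}t\pi_i
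=\Big(\frac{th}{2H}\Big)^{|S|}e^{-c(S)}\prod_{i\in S}\Big(1+\frac{c_i}h\Big)
\le(ChJ^2)^k\,e^{-H+13k}.
$$
Here the last product is at most $e^{c(S)/h}\le e^k$. Summing over $S$ and using Lemma 4, we obtain
$$
\tfrac12\le|\mathcal C|\,(ChJ^2)^k\,e^{-H+13k}.
$$
Since $J=O(\log(3h))$, taking logarithms proves (a).

**Proof of (b).** The $L$ residue classes modulo $L$ are allowed supports, so $\mathbf 1/L\in P$. The function $q\log(e/q)$ is concave and increasing on $[0,1]$, and $\|q\|_1\le k$ on $P$. Hence $H=k\log(eL)$.

An allowed set $i_1<\dots<i_j$ is determined by the $j$ nonnegative integers $i_1-1$ and $i_l-i_{l-1}-L$ for $2\le l\le j$. Their sum is at most $(k-j+1)L$. For any $\tau>0$, the number of such tuples is at most
$$
e^{\tau(k-j+1)L}(1-e^{-\tau})^{-j}\le e^{\tau(k-j+1)L}(1+1/\tau)^j.
$$
Take $\tau=(\log L)/(2L)$ and put $Q=1+2L/\log L$. Since $Q\ge\sqrt L=e^{\tau L}$, summing over $j$ gives $|\mathcal C|\le(k+1)\sqrt L\,Q^k$. For $k\ge\log L$, this yields $\Lambda\le k\log L-k\log h+O(k)$. ∎

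## VI. Examples

**Example 1: Models that need no weights.** If $(k/n)\mathbf 1\in P$, then $p$ is constant and $H=k\log(en/k)$. This holds for the refractory model, for equal groups with equal budgets, for forests in a complete graph, and for matchings in a regular bipartite graph. As $n/k\to\infty$, the ordinary LASSO is then asymptotically minimax. Its squared error $(2+o(1))\sigma^2k\log(n/k)$ is the same as without the constraint.

**Example 2: Models that need weights.** For disjoint groups of sizes $n_j$ and budgets $k_j\le n_j$, we have $p_i=k_j/n_j$ on group $j$. Thus $H=\sum_jk_j\log(en_j/k_j)$, which can be much smaller than $k\log(en/k)$. Program (3) extends this familiar rule to overlapping constraints.

**Example 3: Models that need selection.** Suppose that $k$ divides $n$, and allow the subsets of unions of at most $B$ intervals with total length $k$. This is the clustered model used in [3]. Here
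$$
H=k\log(en/k),\qquad \Lambda\le k\log2+2B\log(n+1).
$$
If $n/k\to\infty$ and $B\log n=o(H)$, Theorem 2 gives $R^*/R^{\rm sep}\to0$.

**Example 4: The TU system itself must be downward compatible.** Let $n=kL$ and require *exactly* one index in every window of length $L$. This TU system has only $L$ solutions, the residue classes. Their downward closure has $\Lambda\le\log L+k\log2$ and $H=k\log(eL)$. So Theorem 1 does not extend to downward closures of arbitrary TU systems.

## VII. Conclusions

In the sparse limit, the first-order value of combinatorial selection is decided by the gap between $H$ and $\log|\mathcal C|$. For the matroid and TU models of [3] this gap is of lower order, and a fixed weighted $\ell_1$-norm is optimal. For clustered supports the gap is large.

These are worst-case statements. They leave room for constant-factor gains when $h$ is bounded or $m$ is comparable to $\log|\mathcal C|$. The TU experiment of [3], where $n/k=10$ and hence $h<3.4$, lies in that range. We do not determine the best constants there.

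## Appendix

### A. Proofs of Lemmas 1 and 2 and Proposition 1

**Proof of Lemma 1.** Every point of $P$ has coordinate sum at most $k$. The gradient of the objective in (3) at $p$ is $c$, so first-order optimality gives
$$
c(S)\le\sum_ip_ic_i=H-\|p\|_1.
$$
Also $\sum_Ue^{-c(U)}=\prod_i(1+p_i)\le e^{\|p\|_1}$. Restricting this sum to $\mathcal C$ gives $|\mathcal C|\le e^H$.

The first bound in (5) follows from $\|w_S\|_2^2=2|S|+2c(S)$. For the second, let $\varphi$ be the standard normal density. Then
$$
\mathbb E(|g_i|-w_i)_+^2=2\int_0^\infty s^2\varphi(s+w_i)\,ds\le e^{-w_i^2/2}\le p_i.\qquad∎
$$

**Proof of Lemma 2.** For a bounded set $T$ and $u\ge0$, [18, Theorem 1.4] states that, with probability at least $1-e^{-u^2}$,
$$
\sup_{v\in T}\big|\|\Phi v\|_2-\|v\|_2\big|\le\frac{CK^2}{\sqrt m}\Big(\mathbb E\sup_{v\in T}\langle g,v\rangle+u\sup_{v\in T}\|v\|_2\Big),
$$
where $g$ is a standard normal vector. Take $T=\{v:\|v\|_2\le1,\ \|v\|_w\le\sqrt H\}$ and $u=\sqrt H$. We have
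$$
\langle g,v\rangle\le\|v\|_w+\|(|g|-w)_+\|_2\|v\|_2,
$$
so by (5) the expectation is at most $2\sqrt H$. Homogeneity gives (6). ∎

**Proof of Proposition 1.** We use [11, Theorem 1.3 and Section 1.4]. If $\mathcal B\neq\emptyset$ is the family of common bases of two matroids of rank $k$, and $q$ lies in the convex hull of their indicators, then
$$
\log|\mathcal B|\ge\sum_i\Big(q_i\log\frac1{q_i}+(1-q_i)\log\frac1{1-q_i}\Big)-O(k).
$$
Add the same $k$ new elements as coloops to both matroids defining $\mathcal C$, which may coincide, and truncate both to rank $k$. The common bases are the members of $\mathcal C$ padded to size $k$ with new elements. Hence $|\mathcal B|\le2^k|\mathcal C|$, and $p$ extends to a point $q$ as above. Therefore $\Lambda\ge\sum_ip_ic_i-O(k)\ge H-O(k)$. ∎

### B. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $D$ be a shattered set, and let $\chi$ be its Ghouila-Houri signing. Choose $u$ whose set meets $D$ exactly in $\{\chi=-1\}$, and $u'$ whose set meets $D$ exactly in $\{\chi=1\}$. By integrality, $\chi_i\,(A^T(u-u'))_i\ge1$ for every $i\in D$. Summing over $D$ gives
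$$
|D|\le(u-u')^TA_D\chi\le\|u-u'\|_1\le2M.\qquad∎
$$

**Proof of Lemma 4.** We use the $\epsilon$-net theorem [19], [20]. Let a family have VC dimension at most $d$, where $d\ge1$, and let $\alpha,\beta\in(0,1/2]$. With probability at least $1-\beta$, a sample of at least $C\alpha^{-1}(d\log(1/\alpha)+\log(1/\beta))$ independent points meets every member of measure at least $\alpha$.

*Step 1: A net at each scale.* Let $s$ range over $1,2,4,\dots,s_*$, where $s_*=2^{J-1}\in[2h,4h)$. Let $\mathcal F_s$ be the family of Lemma 3 with $\theta_i=\lfloor c_i/s\rfloor$ and $M=H/s$. Apply the theorem with
$$
d=4H/s\ge1,\qquad\alpha=1/(sJ),\qquad\beta=1/(2J).
$$
The required sample size is $O(HJ\log(sJ)+sJ\log(2J))=O(HJ^2)$. So, with probability at least $1/2$, the following holds at all $J$ scales:
$$
V\in\mathcal F_s,\quad V\cap R=\emptyset\quad\Longrightarrow\quad\pi(V)<\frac1{sJ}. \tag{7}
$$
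Fix a sample with this property.

*Step 2: The certificate.* Let $S$ maximize $c(S)$ among the members of $\mathcal C$ contained in $R$. The points of $P$ supported on $R$ form a face of $P$, so $c(S)$ is the maximum of $c^Tz$ on that face. By (2) and linear programming duality, there is $u\ge0$ with
$$
(A^Tu)_i\ge c_i\quad(i\in R),\qquad\|u\|_1\le b^Tu=c(S)\le H.
$$
Define the deficits $d_i=(c_i-(A^Tu)_i)_+$ for all $i\in\mathcal N$. Since $A^Tu\ge0$, we have $d_i\le c_i$.

*Step 3: Large deficits are rare.* By the Hoffman–Kruskal theorem, $u/s$ is a convex combination of nonnegative integer vectors $u'$ satisfying
$$
\lfloor A^Tu/s\rfloor\le A^Tu'\le\lceil A^Tu/s\rceil.
$$
At least one of them has $\|u'\|_1\le H/s$. For that vector, the set $V=\{i:(A^Tu')_i<\lfloor c_i/s\rfloor\}$ belongs to $\mathcal F_s$ and is disjoint from $R$. If $d_i\ge2s$, then
$$
(A^Tu')_i<(A^Tu)_i/s+1\le c_i/s-1<\lfloor c_i/s\rfloor,
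$$
so $i\in V$. By (7),
$$
\pi\{i:d_i\ge2s\}<\frac1{sJ}. \tag{8}
$$

*Step 4: Summing the deficits.* The definition of $\pi$ gives $p_i\le2k\pi_i$ and $p_ic_i\le2H\pi_i$. We split $\sum_ip_id_i$ into three parts and apply (8).

- Indices with $d_i<2$ contribute at most $2k$.
- For each of the $J$ scales, indices with $2s\le d_i<4s$ contribute at most $4s\cdot2k/(sJ)=8k/J$.
- Indices with $d_i\ge4s_*$ contribute at most $2H/(s_*J)\le k$, because $d_i\le c_i$.

The total is at most $11k$. Since $Ap\le b$, we conclude that
$$
H-k\le\sum_ip_ic_i\le u^TAp+\sum_ip_id_i\le c(S)+11k.\qquad∎
$$

### C. A least favorable prior

By scaling, we take $\sigma=1$ in the rest of the Appendix. The next lemma is a quantitative form of the classical two-point argument [4].

**Lemma 5 (One hidden coordinate).** *Let $\xi\in\{0,1\}$ satisfy $\Pr[\xi=1]\le e^{-u}\Pr[\xi=0]$, where $u\ge0$. Let $0<\eta<1$, $a=\sqrt{2(1-\eta)u}$ and $0\le\mu\le a$. If $Y=\mu\xi+g$ with an independent standard normal $g$, then*
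$$
\mathbb E\big(\mathbb E[a\xi\mid Y]\big)^2\le24\,\eta^{-2}\Pr[\xi=1].
$$

*Proof.* Put $q=\Pr[\xi=1\mid Y]$, so that $\mathbb Eq^2=\Pr[\xi=1]\,\mathbb E[q\mid\xi=1]$. On the event $\xi=1$, Bayes' rule gives
$$
q\le e^{-u+\mu^2/2+\mu g}\le e^{-\eta u+\sqrt{2u}\,g_+}.
$$
Splitting at $g=\eta\sqrt{u/8}$ gives $\mathbb E[q\mid\xi=1]\le2e^{-\eta^2u/16}$. Finally, $a^2\le2u$ and $4ue^{-\eta^2u/16}\le64/(e\eta^2)\le24/\eta^2$. ∎

For product priors, a general design can be reduced to Lemma 5 by revealing all coordinates but one (cf. [21]). Downward compatibility lets us do the same with a Gibbs prior on $\mathcal C$.

**Lemma 6 (Gibbs prior).** *Suppose that $h\to\infty$, that $\Delta=o(H)$, and that $\Phi$ has column norms at most one. There are priors on model signals $x$ under which every estimator satisfies*
$$
\Pr\big[\|\widehat x-x\|_2^2\ge(2-\zeta)H\big]\to1\qquad\text{for each }\zeta>0.
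$$

*Proof.* Choose $\eta\to0$ so slowly that $k/\eta^2=o(H)$ and $\Delta/\eta=o(H)$. Draw $S\in\mathcal C$ with probability $e^{-(1-\eta)c(S)}/Z$, where $Z$ is the normalizing constant. Set $x_i=(1-\eta)\sqrt{2c_i}$ on $S$ and $x_i=0$ elsewhere.

*The signal has nearly full energy.* By (4) and Jensen's inequality,
$$
\log Z\ge\Lambda-(1-\eta)(H-\|p\|_1),\qquad
e^{-\eta\mathbb Ec(S)}\le\mathbb Ee^{-\eta c(S)}\le e^{\|p\|_1}/Z.
$$
Together these give $\mathbb Ec(S)\ge H-k-\Delta/\eta$. So $\mathbb E\|x\|_2^2=(2-o(1))H$, while $\|x\|_2^2\le2H$ always. It follows that $\|x\|_2^2/H\to2$ in probability.

*The posterior mean is small.* Condition on $S\setminus\{i\}$. This set belongs to $\mathcal C$, so the conditional odds of $i\in S$ are either $0$ or $e^{-(1-\eta)c_i}$. After subtracting the known columns from $y$, the component along column $i$ is a sufficient statistic. It has the form in Lemma 5 with $u=(1-\eta)c_i$. By Jensen's inequality,
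$$
\mathbb E\big\|\mathbb E[x\mid y]\big\|_2^2
\le\sum_i\mathbb E\big(\mathbb E[x_i\mid y,S\setminus\{i\}]\big)^2
\le24k/\eta^2=o(H).
$$

*Conclusion.* Projecting $\widehat x$ onto the convex set $\{v\ge0:\|v\|_2^2\le2H\}$ does not increase its error, so assume that it lies there. Then $\langle\widehat x,x\rangle\ge0$, and the Cauchy–Schwarz inequality gives
$$
\mathbb E\langle\widehat x,x\rangle=\mathbb E\big\langle\widehat x,\mathbb E[x\mid y]\big\rangle=o(H).
$$
Hence $\langle\widehat x,x\rangle/H\to0$ in probability. The claim follows from $\|\widehat x-x\|_2^2\ge\|x\|_2^2-2\langle\widehat x,x\rangle$. ∎

### D. Proof of Theorem 2

*Upper bound on $R^{\rm sep}$.* For $\Phi=\mathbb I$ and $\lambda=1$, the estimator (1) soft-thresholds $y_i$ at $w_i$. Its error is at most $|\varepsilon_i|+w_i$ on the support of $x^*$, and equals $(|\varepsilon_i|-w_i)_+$ elsewhere. By (5), its risk is at most
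$$
\big(\sqrt k+\sqrt{2(H+k)}\big)^2+k=(2+o(1))H.
$$

*Lower bound on $R^{\rm sep}$.* By downward compatibility, the vector with entries $q_i=p_i/(1+p_i)$ lies in $P$. Draw $S\in\mathcal C$ with these marginals. Put $x_i=\sqrt{2(1-\eta)c_i}$ on $S$ and $x_i=0$ elsewhere.

The odds of $i\in S$ are $e^{-c_i}$. Since $p_ic_i\le1$, we also have $\sum_iq_ic_i\ge\sum_i(p_i-p_i^2)c_i\ge H-2k$. Summing the scalar Bayes risks and applying Lemma 5 gives
$$
R^{\rm sep}\ge2(1-\eta)(H-2k)-24k/\eta^2.
$$
Take $\eta=h^{-1/3}$.

*Upper bound on $R^*$.* By the minimax theorem [22], $R^*$ is the supremum of the Bayes risks of finitely supported priors on model signals. Fix such a prior. Let $S=\operatorname{supp}(x)$ and $Y_s=\sqrt s\,x+\varepsilon$. Let $M(s)$ be the minimum mean squared error of $x$ given $Y_s$, and let $M'(s)$ be the same error given $(Y_s,S)$.

The identity of Guo, Shamai and Verdú [23] states that $\frac d{ds}I(x;Y_s)=M(s)/2$. Applying it with and without conditioning on $S$ yields
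$$
2\Lambda\ge2I(S;Y_1)=\int_0^1\big(M(s)-M'(s)\big)\,ds.
$$
The integrand is nonnegative, $M$ is nonincreasing, and $M'(s)\le k/s$. Integrating over $[1/h,1]$ gives
$$
2\Lambda\ge(1-1/h)M(1)-k\log h.
$$
Hence $R^*\le2\Lambda+o(H)$.

*The equivalence.* If $R^*/R^{\rm sep}\to1$, the last bound and $\Lambda\le H$ force $\Lambda/H\to1$. Conversely, if $\Lambda/H\to1$, Lemma 6 gives $R^*\ge(2-o(1))H$. ∎

### E. Proof of Theorem 3

By Corollary 1, we have $h\to\infty$ and $\Lambda=(1-o(1))H$. Part (b) follows from Lemma 6 after rescaling $\Phi$ and $x^*$ by factors $1+o(1)$.

For part (a), put
$$
\rho=1+2\delta,\qquad\gamma=\sqrt\delta,\qquad v=\widehat x-x^*,\qquad S=\operatorname{supp}(x^*),\qquad g=\Phi^T\varepsilon.
$$
Each $g_i$ is centered normal with variance at most $\rho^2$. The optimality conditions for (1) give
$$
\|\Phi v\|_2^2=\sum_i\big(g_i-(\rho+\gamma)w_is_i\big)v_i,
$$
where $s$ is a subgradient of the $\ell_1$-norm at $\widehat x$. We have $|s_i|\le1$ for all $i$, and $s_iv_i=|v_i|$ outside $S$. Therefore
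$$
\|\Phi v\|_2^2+\gamma\|v\|_w
\le\sum_{i\in S}\big(|g_i|+(\rho+2\gamma)w_i\big)|v_i|+\sum_{i\notin S}(|g_i|-\rho w_i)_+|v_i|
\le B\|v\|_2, \tag{9}
$$
where
$$
B=(\rho+2\gamma)\sqrt{2(H+k)}+G,\qquad G^2=\sum_{i\in S}g_i^2+\sum_{i\notin S}(|g_i|-\rho w_i)_+^2.
$$
By (5), $\mathbb EG^2\le2\rho^2k$. So $G^2\le\sqrt{kH}$ with probability at least $1-2\rho^2/\sqrt h$, uniformly in $x^*$. On this event $B^2=(2+o(1))H$, and eventually $B\le2\sqrt H$.

Inequality (9) then gives $\|v\|_w/\sqrt H\le2\|v\|_2/\gamma$. By (6), $\|\Phi v\|_2\ge(1-2\gamma)\|v\|_2$. Using (9) once more,
$$
\|v\|_2^2\le\frac{B^2}{(1-2\gamma)^4}=(2+o(1))H.\qquad∎
$$

### F. Proof of Theorem 4

*Part (a).* The bound on $m$ follows from Lemma 2 and Corollary 1. Let $v=\widehat x-x^*$ and $S=\operatorname{supp}(x^*)$. By the triangle inequality and (5),
$$
\|\widehat x\|_w\ge\|x^*\|_w+\|v\|_w-2\|v_S\|_w\ge\|x^*\|_w+\|v\|_w-4\sqrt H\|v\|_2.
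$$
Comparing the objective at $\widehat x$ and at $x^*$ gives
$$
\|\Phi v\|_2+\frac{\|v\|_w}{10\sqrt H}\le2\|\varepsilon\|_2+0.4\|v\|_2.
$$
By (6), the left side is at least $0.9\|v\|_2$. Hence $\|v\|_2\le4\|\varepsilon\|_2$.

*Part (b).* For model signals $x$ and $x'$, apply the decoder to the midpoint of $\Phi x$ and $\Phi x'$. This shows that
$$
\|x-x'\|_2\le\kappa\|\Phi(x-x')\|_2.
$$
In particular, $\Phi$ is injective on a $k$-dimensional subspace, so $m\ge k$.

For $S\in\mathcal C$, let $x^S$ have entries $\sqrt{c_i}$ on $S$ and zero elsewhere. Then $\|x^S\|_2^2\le H$ and $\|x^S-x^T\|_2^2=c(S\triangle T)$. By (4), at most $e^{\Lambda/2+k}$ sets $U$ have $c(U)\le\Lambda/2$. A greedy choice therefore yields at least $e^{\Lambda/2-k}$ of the vectors $x^S$ at pairwise distances greater than $\sqrt{\Lambda/2}$.

Their images lie in a ball of radius $2\sqrt H$ in $\mathbb R^m$ and are separated by $\sqrt{\Lambda/2}/\kappa$. Comparing volumes gives
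$$
\Lambda/2-k\le m\log\big(1+6\kappa\sqrt{H/\Lambda}\big).
$$
The claim follows from $k\le m$ and $H=O(\Lambda)$. ∎
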